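# ESTIMATION IN A GAUSSIAN NONPARAMETRIC GARCH MODEL WHEN THE LINKED COMPONENTS NEARLY CANCEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nonparametric GARCH model $\sigma_t^2=g(Y_{t-1})+\beta\sigma_{t-1}^2$, the conditional variance is a sum of linked components $\beta^{j-1}g(Y_{t-j})$. We ask whether these components can offset one another, so that volatility varies and yet the returns look independent. We take Gaussian innovations, $\beta$ in a compact subinterval of $(0,1)$, and an unknown curve $g$ that lies between two positive constants and obeys no smoothness bound. Let $\mathrm{Var}(\sigma_t^2)>\rho^2$, with $\rho$ small. Then the distribution function of two consecutive returns differs from the product of its margins by at least $\exp(-C/\rho^2)$, and some curves bring the difference down to $\exp(-c/\rho^2)$. The worst-case sample size needed to detect serial dependence is exponential in $\rho^{-2}$. For every sample size $n$, the minimax error in estimating $\beta$ lies between $c\min\{1,n^{-1/2}e^{c/\rho^2}\}$ and $n^{-1/2}e^{C/\rho^2}$.

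*Key words and phrases:* Additive Models; Entire Functions; GARCH Models; Minimax Risk; Serial Independence; Weak Identification.

*Short title.* Cancellation of Linked Components

## 1 INTRODUCTION

The news impact curve of Engle and Ng (1993) describes how a return moves the next period's volatility. Carroll, Härdle and Mammen (1999) left this curve unspecified in the model

$$Y_t=\sigma_t\xi_t,\qquad \sigma_t^2=g(Y_{t-1})+\beta\sigma_{t-1}^2=\sum_{j\ge1}\beta^{j-1}g(Y_{t-j}).\tag{1}$$

They approximated it by a finite additive model with linked components and estimated $\beta$ at the rate $n^{-1/2}$. Further root-$n$ procedures, including efficient ones, are due to Linton and Mammen (2005), Yang (2006) and Wang, Feng, Song and Yang (2012). Meister and Kreiß (2016) and Deng, Shen and Chan (2026) study rates for more general smooth recursions.

These root-$n$ results concern a fixed smooth curve, and some variation in the curve is essential, since a constant $g$ leaves $\beta$ unidentified. They leave open how much variation is enough. The difficulty is that the components in (1) are dependent. A large value of $|Y_{t-1}|$ is evidence that the older components are large, and the newest component might be shaped so as to offset this evidence. Can the components cancel in this way, and if they cannot, how close can they come?

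We answer this for Gaussian $\xi_t$, for $\beta$ bounded away from 0 and 1, and for curves restricted only by $0<a\le g\le b$. Let $\mathrm{Var}(\sigma_t^2)>\rho^2$. Exact cancellation is impossible, but the dependence that remains can be exponentially small in $\rho^{-2}$, and no smaller. Consequently the critical strength, both for detecting dependence and for estimating $\beta$ consistently, is

$$\rho\asymp(\log n)^{-1/2}.$$

By contrast, $\mathrm{Var}(\sigma_t^2)=EY_t^4/3-(EY_t^2)^2$, so sample moments show that volatility varies as soon as $\rho\gg n^{-1/4}$. Kotekal and Kundu (2023) likewise use Gaussian noise to detect heteroskedasticity in regression without smoothness of the variance. Marginal evidence of this kind does not separate (1) from an i.i.d. sequence with excess kurtosis. We know of no earlier result that determines the threshold for the dynamics.

Section 2 introduces a test and an estimate. Section 3 limits the possible cancellation and deduces their error bounds. Section 4 gives matching lower bounds, and Section 5 discusses the scope of the results. The assumptions and proofs are collected in the appendix.

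## 2 THE METHODS

We observe $Y_1,\dots,Y_n$, with $n\ge8$. Write $V_t=\sigma_t^2$, and let $p_v$ be the centered normal density with variance $v$. Neither procedure estimates $g$ or uses $\rho$.

### 2.1 A Test Based on Consecutive Returns

Let $H$ be the distribution function of $(Y_0,Y_1)$, and put

$$\Delta=\sup_{x,y}|H(x,y)-H(x,\infty)H(\infty,y)|.$$

Let $\widehat\Delta$ be the same functional of the empirical distribution function $\widehat H$ of the pairs $(Y_t,Y_{t+1})$. We reject independence if $\widehat\Delta>n^{-1/8}$. Statistics of this type are classical; see Skaug and Tjøstheim (1993) for their use with time series.

### 2.2 An Estimate Based on Matched Returns

At two dates with the same return, the newest components agree. Any difference between the next variances is then $\beta$ times the difference between the current ones. This suggests pairwise differencing, as in Ahn and Powell (1993), with the preceding return as an instrument. The unobserved current variance is handled by a form of the identity of Stein (1981),

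$$\int_y^\infty u\,p_v(u)\,du=v\,p_v(y).\tag{2}$$

Let $k=\lfloor n/4\rfloor$, $h=n^{-1/2}$ and $K_h(u)=\mathbf 1(|u|\le h)/(2h)$. Put $Z_t(x)=\mathbf 1(Y_{t-1}\le x)$. With sums over $2\le s\le k+1$ and $n-k<t\le n$, define

$$\begin{aligned}
\widehat N(x,z)&=k^{-2}\sum_{s,t}\{Z_s(x)-Z_t(x)\}\cos(zY_s)\,K_h(Y_s-Y_t)\,Y_{s+1}^2,\\
\widehat D(x,z)&=k^{-2}\sum_{s,t}\{Z_s(x)-Z_t(x)\}\cos(zY_t)\,Y_s\mathbf 1(Y_s>Y_t).
\end{aligned}$$

These statistics estimate two proportional functions. As in the least squares method of Carroll, Härdle and Mammen, we regress one on the other:

$$\widehat\beta=\arg\min_{\beta_-\le\beta'\le\beta_+}\|\widehat N-\beta'\widehat D\|.\tag{3}$$

Here $[\beta_-,\beta_+]$ is the parameter range, $\|\cdot\|$ is the $L^2$ norm for the standard normal law on $\mathbb R^2$, and ties go to the smallest minimizer.

## 3 LIMITS TO CANCELLATION

Condition A of the appendix is in force throughout. It requires standard normal innovations, a Borel curve with $0<a\le g\le b$, a link $\beta\in[\beta_-,\beta_+]\subset(0,1)$, and stationarity. Let $\mathcal P(\rho)$ be the set of such pairs $(\beta,g)$ with $\mathrm{Var}(V_t)>\rho^2$. The positive constants $c$, $C$ and $\rho_0$ depend only on $a,b,\beta_-,\beta_+$.

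**THEOREM 1** *Under Condition A, for $0<\rho\le\rho_0$, every $(\beta,g)\in\mathcal P(\rho)$ satisfies*
$$\Delta\ge\exp(-C/\rho^2).$$

To see the idea, put

$$\Lambda(u)=Ee^{uV_0},\qquad \Lambda_y(u)=E(e^{uV_0}\mid Y_0=y),\qquad u\in\mathbb C.$$

A rapidly oscillating curve acts near $y$ like a random variable, with some moment generating function $G_y$. Complete cancellation would mean that the law of $V_1$ given $Y_0\approx y$ does not depend on $y$, that is,

$$\Lambda(u)=G_y(u)\Lambda_y(\beta u).\tag{4}$$

The zeros of $\Lambda_y(\beta\,\cdot)$ would then lie among the isolated zeros of $\Lambda$, so they could not move with $y$. These zeros determine $\mathrm{Var}(V_0\mid Y_0=y)$, which would therefore be constant. But this variance becomes small for suitable large $y$. The proof makes each step quantitative.

The use of complex zeros is borrowed from the decomposition theory of probability laws and its stability theorems (Linnik and Ostrovskii, 1977). See also Michelen and Sahasrabudhe (2019) for the connection between zeros and variances.

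**THEOREM 2** *Assume Condition A and $0<\rho\le\rho_0$.*

*(a) The test of Section 2.1 rejects with probability at most $Cn^{-1/8}$ under every i.i.d. law. If $n\ge\exp(C/\rho^2)$, it rejects with probability at least $1-Cn^{-1/8}$ throughout $\mathcal P(\rho)$.*

*(b) The estimate (3) satisfies*
$$\sup_{\mathcal P(\rho)}\{E(\widehat\beta-\beta)^2\}^{1/2}\le n^{-1/2}\exp(C/\rho^2).$$

## 4 CURVES THAT NEARLY CANCEL

Equation (4) can be solved up to an exponentially small error. Informally, our solution oscillates rapidly with standard deviation of order $\rho$, around a local mean that falls slightly as $|y|$ grows. Such curves defeat every test, including tests that use all lags.

**THEOREM 3** *Assume Condition A and $0<\rho\le\rho_0$, and fix $\beta\in[\beta_-,\beta_+]$. There is a density $f^*$ such that, for every $n$ and every test $\phi(Y_1,\dots,Y_n)\in[0,1]$,*
$$\inf_{g:\,(\beta,g)\in\mathcal P(\rho)}E_{\beta,g}\phi\le E^*\phi+n\exp(-c/\rho^2),$$
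*where $E^*$ refers to i.i.d. sampling from $f^*$. Moreover, some $g$ with $(\beta,g)\in\mathcal P(\rho)$ has $\Delta\le\exp(-c/\rho^2)$.*

The next theorem shows that the exponential factor in Theorem 2(b) persists however large the sample is.

**THEOREM 4** *Assume Condition A and $0<\rho\le\rho_0$. Let $R_n(\rho)=\inf_{\widetilde\beta}\sup_{\mathcal P(\rho)}E|\widetilde\beta-\beta|$, with the infimum over all estimates. Then, for every $n$,*
$$c\min\{1,\;n^{-1/2}\exp(c/\rho^2)\}\le R_n(\rho)\le n^{-1/2}\exp(C/\rho^2).$$

Let $\rho_n\to0$. By Theorems 2–4, uniformly consistent testing and estimation are possible if $\rho_n^2\log n$ stays above a large constant. Both are impossible if it stays below a small one. Furthermore, $R_n(\rho_n)=n^{-1/2+o(1)}$ if and only if $\rho_n^2\log n\to\infty$.

Theorems 3 and 4 remain true if $g$ must be infinitely differentiable, provided that no bound is placed on its derivatives; see Section 6.2.

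## 5 DISCUSSION

The link that permits cancellation is also what makes detection possible. If $\beta=0$, equation (4) has the exact solution $G_y=\Lambda$. Lemma 2 below then shows that, for small $\rho$, no sample size gives a test of independence whose worst-case power exceeds its level. With $\beta>0$, the variance carries information about the past that no bounded curve can erase.

Our results do not contain the earlier theory for smooth curves, which permits non-Gaussian innovations and supplies limit distributions. Normality and the bounds on $g$ are used throughout our proofs, and the least favorable curves that we construct oscillate on a very fine scale. We determine the order $\rho^{-2}$ of the exponent, but not its leading constant.

## 6 APPENDIX

### 6.1 Assumptions

**Condition A**

(i) Each $\xi_t$ is standard normal and independent of $\{V_s,Y_{s-1}:s\le t\}$.

(ii) The curve $g:\mathbb R\to[a,b]$ is Borel, where $0<a<b<\infty$ are fixed.

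(iii) The link satisfies $\beta\in[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+<1$ are fixed.

(iv) The process (1) is strictly stationary.

Put $\mathcal V=[v_-,v_+]=[a/(1-\beta_-),\,b/(1-\beta_+)]$. The recursion maps $\mathcal V$ into itself, and a stationary $V_t$ takes its values there. Constants may change from line to line, and $\rho_0\le1$ is decreased when necessary. We write TV for total variation distance and $W_1$ for Wasserstein distance.

### 6.2 Randomized Curves

In a *randomized model*, $g(Y_t)$ is replaced by a fresh draw from a law on $[a,b]$ that depends measurably on $Y_t$. Model (1) is a special case. Let $\mathbb P_\mu$ be the law of $(Y_t)_{t\ge0}$ when $V_0\sim\mu$, and let $\mu_k$ be the corresponding law of $V_k$.

The first lemma uses standard coupling arguments; compare Hairer, Mattingly and Scheutzow (2011) and Doukhan and Neumann (2019). We include the proof because we need uniform constants.

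**LEMMA 1** *Every randomized model has a unique invariant law $\mu_\infty$ on $\mathcal V$. For all laws $\mu,\mu'$ on $\mathcal V$,*
$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le CW_1(\mu,\mu'),\qquad W_1(\mu_k,\mu_\infty)\le Ce^{-ck}.$$

*Proof.* On $\mathcal V$ we have $\mathrm{TV}(p_v,p_{v'})\le\min(C|v-v'|,1-c)$. Start two copies at $v$ and $v'$, couple their returns maximally at each step, and use equal draws after equal returns. While the returns agree, the variances differ by $\beta^t|v-v'|$. The returns therefore agree forever with probability at least $\max(c_0,1-C_0|v-v'|)$, for some $c_0,C_0>0$. This proves the first inequality.

Let $d(v,v')=\min(1,4C_0|v-v'|)$. After $k$ steps the expected distance is at most $(\beta_+^k+1/4)\,d(v,v')$ if $d(v,v')<1$, and at most $1-c_0+C\beta_+^k$ otherwise. A fixed power of the transition kernel is thus a strict contraction for the Wasserstein metric of $d$, which is equivalent to $W_1$. The contraction principle gives the remaining claims. ∎

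The stationary returns are hence uniformly mixing with geometric rate. By Ibragimov (1962), correlations are bounded by twice the square root of the uniform mixing coefficient. For every square integrable $\psi$, it follows that

$$\mathrm{Var}\Big\{\sum_{t=1}^k\psi(Y_{t-1},Y_t,Y_{t+1})\Big\}\le Ck\,E\psi^2.\tag{5}$$

The next lemma returns from randomized models to curves. It uses a prior on finely oscillating functions, in the tradition of Ritov and Bickel (1990).

**LEMMA 2** *For every randomized model there are random Borel curves $g_M:\mathbb R\to[a,b]$ with the following properties as $M\to\infty$. The stationary variance of $V_t$ under $(\beta,g_M)$ converges in probability to that of the randomized model. For each $n$, the stationary law of $(Y_1,\dots,Y_n)$, averaged over $g_M$, converges in total variation to that of the randomized model.*

*Proof.* Let $Q_y$ be the quantile function of the draw made after the return $y$. With independent uniform variables $\omega_j$, $j\in\mathbb Z$, put $g_M(y)=Q_y(\omega_{\lfloor My\rfloor})$.

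Run two paths of length $k$ from a fixed variance, with independent innovations and the same $g_M$. Until some cell $[j/M,(j+1)/M)$ is visited twice, every $\omega_j$ used is fresh. The returns have bounded conditional densities, so a repeated visit has probability at most $Ck^2/M$. The pair therefore converges in total variation to two independent paths of the randomized model.

Consequently, for any bounded function of one path, its conditional expectation given $g_M$ converges in $L^2$ to its expectation in the randomized model. Apply this to $V_k$ and $V_k^2$, and apply the total variation statement to the last $n$ returns. Finally let $k\to\infty$, using Lemma 1, whose bounds are uniform in the curve. ∎

Neither lemma uses $\beta_->0$.

To justify the last remark of Section 4, mollify a Borel curve $g$. This gives smooth curves $g_j$ with values in $[a,b]$ and $g_j\to g$ almost everywhere. From a fixed initial variance, the joint densities of the returns converge almost everywhere, and hence in $L^1$. Lemma 1 transfers this to the stationary laws. The quantities $\mathrm{Var}(V_t)=EY_t^4/3-(EY_t^2)^2$ converge by uniform integrability. Restriction to smooth curves thus changes neither the infimum in Theorem 3 nor the risk in Theorem 4, where estimates may be taken in $[0,1]$.

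### 6.3 Proof of Theorem 1

We show that there are constants $T_0,C_1$ such that

$$T\ge T_0\ \text{ and }\ \Delta\le e^{-8T}\quad\Longrightarrow\quad \mathrm{Var}(V_0)\le C_1/T.\tag{6}$$

The theorem follows on taking $T=\max(T_0,C_1/\rho^2)$.

*Step 1: location of the zeros.* Let $I=(y,y+\eta]$ with $\eta=e^{-2T}$. For $u\in\mathbb C$ choose $\zeta$ with $\zeta^2=2u$. The conditional expectation of $e^{\zeta Y_1}$ given the past is $e^{uV_1}$. By Fubini's theorem,

$$\mathrm{Cov}\{\mathbf 1_I(Y_0),e^{\zeta Y_1}\}=\int\zeta e^{\zeta x}\,\mathrm{Cov}\{\mathbf 1_I(Y_0),\mathbf 1(Y_1>x)\}\,dx,$$

where the covariance is taken without conjugation. The covariance inside the integral has modulus at most
$$\min(2\Delta,e^{-x^2/(2v_+)})\le(2\Delta)^{1/2}e^{-x^2/(4v_+)}.$$
Put $F(x,u)=E\{e^{uV_0}p_{V_0}(x)\}$. Since $V_1=g(Y_0)+\beta V_0$, we obtain

$$\Big|\int_Ie^{ug(x)}F(x,\beta u)\,dx-P(Y_0\in I)\Lambda(u)\Big|\le e^{-4T}e^{C(1+|u|)}.$$

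Suppose that $\Lambda_y(\beta u)=0$. Then $F(y,\beta u)=0$, and $|F(x,\beta u)|\le C\eta e^{v_+|u|}$ on $I$, because the densities $p_v$ are uniformly Lipschitz. Also $P(Y_0\in I)\ge\eta e^{-C(1+y^2)}$. Hence $|\Lambda(u)|\le e^{-2T}e^{C(1+|u|+y^2)}$. For a small $c_1$ and a large $T_0$, this gives

$$\Lambda_y(\beta u)=0,\quad |u|\le c_1T,\quad y^2\le c_1T\quad\Longrightarrow\quad|\Lambda(u)|<e^{-T}.\tag{7}$$

*Step 2: the zeros hardly move.* We use the following minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). Let $\psi$ be analytic on $|u|\le2eR$ with $\psi(0)=1$, and let $0<\gamma\le3e/2$. Then on $|u|\le R$, outside discs whose radii sum to at most $4\gamma R$,

$$\log|\psi(u)|\ge-\Big(2+\log\frac{3e}{2\gamma}\Big)\log\max_{|u'|\le2eR}|\psi(u')|.$$

We have $\Lambda(0)=1$ and $|\Lambda(u)|\le e^{v_+|u|}$. Suppose that $|\Lambda|\le e^{-T}$ on a connected subset of $\{|u|\le R\}$ with diameter $d>0$. For $\gamma=d/(9R)$ the discs cannot cover this set. Therefore $T\le2ev_+R\log(CR/d)$, that is,

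$$d\le CR\,e^{-cT/R}.\tag{8}$$

Consider the open set $\{|u|<c_1T:|\Lambda(u)|<e^{-T}\}$. Call a component $\Gamma$ *inner* if it contains a point $u_0$ with $|u_0|\le c_2T$, where $c_2<c_1/2$. Note that $u_0\ne0$.

If $\Gamma$ left the disc $|u-u_0|<|u_0|/2$, it would contain a path of diameter at least $|u_0|/2$ within $|u|\le2|u_0|$. For small $c_2$ this contradicts (8). Thus $\Gamma$ lies in that disc. Applying (8) to $\Gamma$ itself gives

$$|u^{-2}-u'^{-2}|\le C|u_0|^{-2}e^{-cT/|u_0|}\le CT^{-2},\qquad u,u'\in\Gamma.\tag{9}$$

On the boundary of $\Gamma$ we have $|\Lambda|=e^{-T}$. By (7), $\Lambda_y(\beta\,\cdot)$ has no zero there when $y^2\le c_1T$. By continuity in $y$ and Hurwitz's theorem, its number of zeros in $\Gamma$, counted with multiplicity, is the same for all these $y$.

*Step 3: the conditional variance hardly changes.* Put $s(y)=\mathrm{Var}(V_0\mid Y_0=y)$. The entire function $\Lambda_y(\beta\,\cdot)$ equals 1 at the origin and is bounded by $e^{v_+|u|}$. By Jensen's formula it has at most $ev_+R$ zeros in $|u|\le R$. Let $u_j(y)$ be its zeros. Differentiating the logarithm of its Hadamard factorization twice at the origin gives

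$$\beta^2s(y)=-\sum_ju_j(y)^{-2}.$$

Let $y^2\le c_1T$. By (7), the zeros outside inner components have modulus greater than $c_2T$. The counting bound shows that they contribute at most $C/T$ in absolute value. At most $CT$ zeros lie in inner components, and Step 2 matches them, within components, with the zeros for $y=0$. By (9) and $\beta\ge\beta_-$,

$$|s(y)-s(0)|\le C/T,\qquad y^2\le c_1T.\tag{10}$$

*Step 4: the conditional variance is small somewhere.* With $\lambda=y^2/2$, the conditional law of $V_0$ is proportional to $v^{-1/2}e^{-\lambda/v}\mu_\infty(dv)$. Hence

$$\frac{d}{d\lambda}E(V_0^{-1}\mid Y_0=y)=-\mathrm{Var}(V_0^{-1}\mid Y_0=y)\le-v_+^{-4}s(y).$$

Since $V_0^{-1}$ is bounded, $\int_0^\infty s(\sqrt{2\lambda})\,d\lambda\le C$. Some $y$ with $y^2\le c_1T$ thus has $s(y)\le C/T$, and (10) gives $s(0)\le C/T$. The conditional law at $y=0$ dominates $(v_-/v_+)^{1/2}\mu_\infty$, so $\mathrm{Var}(V_0)\le Cs(0)$. This proves (6). ∎

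### 6.4 Proof of Theorem 2

*Part (a).* Inequality (5) also holds for i.i.d. sequences. By the quantile representation, it suffices to bound $\sup|\widehat H-H|$ when the margins are uniform. Monotonicity and (5), applied on a $j\times j$ grid, give
$$E\sup|\widehat H-H|\le2/j+Cjn^{-1/2}.$$
With $j=\lceil n^{1/4}\rceil$, we get $E|\widehat\Delta-\Delta|\le Cn^{-1/4}$. By Markov's inequality, the test errs with probability at most $Cn^{-1/8}$ whenever $\Delta=0$ or $\Delta\ge2n^{-1/8}$. Theorem 1 completes the argument.

*Part (b), Step 1: estimation error.* Define

$$f_x(y)=E\{Z_1(x)p_{V_1}(y)\},\qquad q_x(y)=E\{Z_1(x)V_1p_{V_1}(y)\},$$

and write $f,q$ for these functions at $x=\infty$. Put

$$d_x=q_xf-qf_x,\qquad D(x,z)=\int\cos(zy)\,d_x(y)\,dy.$$

By Lemma 1, the two stretches of data used in (3) are within total variation $Ce^{-cn}$ of independent stretches. Since $\widehat\beta$ is bounded, we may treat them as independent at this cost in mean squared error.

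Let $(Z,V)$ and $(Z',V')$ be independent copies of $(Z_1(x),V_1)$. Then
$$d_x(y)=E\{(Z-Z')Vp_V(y)p_{V'}(y)\},$$
and (2) gives $E\widehat D=D$. Moreover,

$$E\widehat N(x,z)=E\Big[(Z-Z')\int\cos(zy)\{g(y)+\beta V\}\,p_V(y)\,(K_h*p_{V'})(y)\,dy\Big].$$

Replacing $K_h*p_{V'}$ by $p_{V'}$ costs $O(h)$. After this replacement the term containing $g$ vanishes, by interchanging the two copies. Hence $E\widehat N=\beta D+O(h)$, uniformly in $x,z$.

Both statistics are two-sample averages of a kernel. In each case the kernel has second moment at most $C/h$, and its conditional expectations given either argument have bounded second moments. Use the Hoeffding decomposition, applying (5) once to each linear term and successively in both samples to the degenerate term. The variances are at most $C\{k^{-1}+(k^2h)^{-1}\}\le C/n$.

Thus $e_n=\|\widehat N-\beta D\|+\|\widehat D-D\|$ satisfies $Ee_n^2\le C/n$. By (3) and the triangle inequality, $|\widehat\beta-\beta|\,\|D\|\le2e_n$. In view of Theorem 1, it remains to prove

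$$\|D\|\ge\Delta^C.\tag{11}$$

*Step 2: proof of (11).* Let $\varepsilon_x$ be the standard normal $L^2$ norm of $D(x,\cdot)$. The function $d_x$ is even. Each product $p_vp_{v'}$ is a bounded multiple of a centered normal density with variance at least $v_-/2$, so $|D(x,z)|\le Ce^{-cz^2}$. Splitting the Fourier inversion integral at $|z|=A$ gives

$$\sup_y|d_x(y)|\le Ce^{A^2}\varepsilon_x+Ce^{-cA^2},\qquad A\ge1.$$

Optimizing over $A$ yields $\sup|d_x|\le C\varepsilon_x^c$.

By (2), $q'=-yf$ and $q_x'=-yf_x$. Hence

$$(q_x/q)'=y\,d_x/q^2,\qquad f_x=(q_x/q)f-d_x/q.$$

Put $\lambda_x=q_x(0)/q(0)\in[0,1]$. Since $q(y)\ge e^{-C(1+y^2)}$ and $0\le f_x\le f\le Ce^{-cy^2}$,

$$|f_x(y)-\lambda_xf(y)|\le\min\{e^{C(1+y^2)}\varepsilon_x^c,\;Ce^{-cy^2}\}.$$

A suitably weighted geometric mean of these two bounds is integrable. Thus $\int|f_x-\lambda_xf|\le C\varepsilon_x^c$, with a smaller $c$. Since $H(x,y)=\int_{-\infty}^yf_x$,

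$$\Delta(x):=\sup_y|H(x,y)-H(x,\infty)H(\infty,y)|\le2\int|f_x-\lambda_xf|\le C\varepsilon_x^c.$$

The function $\Delta(x)$ is $C$-Lipschitz and is at most $e^{-x^2/(2v_+)}$. It is therefore at least $\Delta/2$ on an interval of length $c\Delta$, on which $x^2\le C\log(2/\Delta)$. As $\Delta\le1/4$, constant factors can be absorbed into powers of $\Delta$. The interval has normal probability at least $\Delta^C$, and $\varepsilon_x\ge\Delta^C$ on it. This proves (11). ∎

### 6.5 An Approximate Solution of (4)

Write $\varphi_\tau=p_{\tau^2}$, extended to complex arguments. We solve (4) by dividing Fourier transforms. The following saddle point estimate shows both that the division is legitimate and that the result is positive near the origin.

**LEMMA 3** *For each $r>0$ there is $\epsilon_0>0$ with the following property. Suppose that $\psi$ is analytic on $|z|<4r$ with $|\psi|\le A$, where $A\ge1$ and $A\tau^2\le\epsilon_0$. Then, for complex $|x|<r/4$,*
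$$\int_{-r}^re^{\psi(z)}\varphi_\tau(z-x)\,dz=e^{\psi^*(x)},$$
*where $\psi^*$ is analytic and $|\psi^*|\le3A$.*

*Proof.* On $|z|\le2r$, Cauchy's estimates give $|\psi'|\le A/r$ and $|\psi''|\le2A/r^2$. For small $\epsilon_0$, the map $w\mapsto x+\tau^2\psi'(w)$ is a contraction of $|w|\le r/3$. Its fixed point $w$ is analytic in $x$. With $z=w+t$,

$$\psi(z)-\frac{(z-x)^2}{2\tau^2}=\psi(w)-\frac{\tau^2\psi'(w)^2}{2}-\frac{t^2}{2\tau^2}+\vartheta(t),\qquad|\vartheta(t)|\le\frac{\epsilon_0|t|^2}{r^2\tau^2}.$$

Move the path of integration to the horizontal line through $w$, adding vertical segments at $\pm r$. On these segments $\mathrm{Re}(t^2)\ge r^2/3$ and $|t|\le2r$. On the horizontal part, $t$ is real and covers $[-2r/3,2r/3]$.

Since $\tau^2\le\epsilon_0$, the integral of $\varphi_\tau(t)e^{\vartheta(t)}$ over the vertical parts tends to 0 as $\epsilon_0\to0$, and that over the horizontal part tends to 1. Both limits are uniform. For small $\epsilon_0$, the original integral is therefore $\exp\{\psi(w)-\tau^2\psi'(w)^2/2\}$ times an analytic factor within $1/2$ of 1. Taking logarithms proves the lemma. ∎

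From now on a quantity is *negligible* if it is $O(e^{-c/\rho^2})$, and *moderate* if it is $O(\rho^{-C})$. The product of one of each is negligible.

Fix $\beta_0\in[\beta_-,\beta_+]$, and choose $v_0$ so that $(1-\beta_0)v_0$ lies in the middle third of $[a,b]$. Put $\tau^2=(1-\beta_0^2)\rho^2$ and $B=[\beta_0-\rho^2,\beta_0+\rho^2]$. Define the radii

$$r=\min\{a/8,(b-a)/4\},\quad r_1=(1-\beta_+^2)r/16,\quad r_2=r_1/16,\quad r_3=r_2/4.$$

Let $\mu^*$ be the density $\varphi_\rho$ conditioned to $[-r_3,r_3]$. Put $\ell_y(z)=p_{v_0+z}(y)$ and $f^*(y)=\int\ell_y\mu^*$.

Given densities $\nu_y^\beta$ on $[-2r_2,2r_2]$, consider the model

$$V_t=v_0+U_t,\qquad U_{t+1}=\beta U_t+\eta_t,\qquad\eta_t\sim\nu^\beta_{Y_t}.\tag{12}$$

For $\beta\in B\cap[\beta_-,\beta_+]$ this is a randomized model, because $(1-\beta)v_0+\eta_t\in[a,b]$. If $U_0\sim\mu^*$, then $Y_0$ has density $f^*$, and $U_1$ given $Y_0=y$ has density

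$$\Pi_y^\beta(x)=f^*(y)^{-1}\int\nu_y^\beta(x-\beta z)\,\ell_y(z)\,\mu^*(z)\,dz.$$

**LEMMA 4** *There are constants $\epsilon,c_*>0$ and densities $\nu_y^\beta(x)$ supported in $[-2r_2,2r_2]$, Borel in $y$ and smooth in $(x,\beta)$, with the following properties for $\beta\in B$. Put $\delta=e^{-c_*/\rho^2}$, and call $y$ regular if $1+y^2\le\epsilon/\rho^2$.*

*(a) If $y$ is regular, then on $[-r_3,r_3]$,*
$$|\Pi_y^\beta-\mu^*|\le\delta\mu^*,\qquad|\partial_\beta\Pi_y^\beta|\le\delta^{1/3}\mu^*.$$

*(b) The score for $\beta$ of the transition density $x\mapsto\nu_y^\beta(x-\beta z)$ has a moderate fourth moment, uniformly in $y$ and in $z\in\mathcal V-v_0$.*

*(c) If $|y|\le1$, then $\nu_y^\beta\ge c\varphi_\tau$ on $[-r_2,r_2]$.*

*Proof.* For irregular $y$ we take $\nu_y^\beta=\nu_0^\beta$. Let $y$ be regular and put $S=1+y^2$. The constants $c,C$ below do not depend on $\epsilon$, which is chosen small at the end.

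*Step 1: Fourier division.* On $|z|<4r$, the function $\log\ell_y(z)$ is analytic and bounded by $CS$. By Lemma 3, for complex $t$ with $\rho^2|t|<r/4$,

$$L(t):=\int_{-r}^re^{itz}\ell_y(z)\varphi_\rho(z)\,dz=\exp\{-\rho^2t^2/2+\psi^*(i\rho^2t)\},\qquad|\psi^*|\le CS.$$

For complex $\beta$ with $|\beta-\beta_0|<2\rho^2$, we may therefore define

$$\kappa(x)=\frac1{2\pi}\int_{-r_1/\tau^2}^{r_1/\tau^2}\frac{e^{-itx-\rho^2t^2/2}}{L(\beta t)}\,dt.$$

For real $x$ and $\beta$ this function is real. Fubini's theorem and $\tau\le\rho$ give

$$\int_{-r}^r\kappa(x-\beta z)\ell_y(z)\varphi_\rho(z)\,dz=\frac1{2\pi}\int_{-r_1/\tau^2}^{r_1/\tau^2}e^{-itx-\rho^2t^2/2}\,dt=\varphi_\rho(x)+O\big(\rho^{-1}e^{-r_1^2/(2\rho^2)}\big).\tag{13}$$

*Step 2: positivity.* The substitution $z=\tau^2t$ yields

$$\kappa(x)=\frac1{2\pi\tau^2}\int_{-r_1}^{r_1}e^{-izx/\tau^2-z^2/(2\tau^2)+\psi_1(z)}\,dz=\varphi_\tau(x)\int_{-r_1}^{r_1}e^{\psi_1(z)}\varphi_\tau(z+ix)\,dz,\tag{14}$$

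where

$$\psi_1(z)=\frac{(\beta^2-\beta_0^2)\rho^2z^2}{2\tau^4}-\psi^*\Big(\frac{i\beta z}{1-\beta_0^2}\Big).$$

This function is analytic and bounded by $CS$ on $|z|<4r_1$. By Lemma 3, the jointly analytic function $\kappa/\varphi_\tau$ has no zero, and

$$\big|\log|\kappa/\varphi_\tau|\big|\le CS,\qquad|x|<4r_2,\quad|\beta-\beta_0|<2\rho^2.\tag{15}$$

Now let $x$ be real and $\beta\in B$. If $|x|\ge r_2$, move the first path in (14) to $\mathrm{Im}\,z=-r_2\,\mathrm{sign}(x)$, again adding vertical segments. On the whole new path, the real part of $-izx-z^2/2$ is at most $-r_2^2/2$. Thus

$$|\kappa(x)|\le\rho^{-2}e^{CS-r_2^2/(2\rho^2)},\qquad|x|\ge r_2.\tag{16}$$

This bound is negligible for small $\epsilon$. By (15), $\kappa$ has constant sign on $[-2r_2,2r_2]$. The sign is positive, since otherwise (16) would contradict (13) at $x=0$.

*Step 3: definition, and parts (b) and (c).* Fix a smooth $\chi$ with $0\le\chi\le1$ that equals 1 on $[-r_2,r_2]$ and vanishes outside $[-2r_2,2r_2]$. Put

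$$\nu_y^\beta=\chi^4\kappa/A_y^\beta,\qquad A_y^\beta=\int\chi^4\kappa.$$

By (15), $|\log A_y^\beta|\le CS$, and (c) follows.

The logarithm in (15) is the real part of an analytic function of $(x,\beta)$. Interior estimates for harmonic functions show that $\log\kappa$ has moderate derivatives of orders one and two on $[-2r_2,2r_2]\times B$. Differentiation under the integral gives the same for $\log A_y^\beta$. The score in (b) is consequently bounded by $\rho^{-C}/\chi(x-\beta z)$. Its fourth moment is at most
$$\rho^{-C}\int_{-2r_2}^{2r_2}\kappa/A_y^\beta.$$
By (16), the last integral is at most 2 for small $\epsilon$. This proves (b).

*Step 4: part (a).* We have $\Pi_y^\beta=J/\int J$, where

$$J(x)=\int_{-r_3}^{r_3}(\chi^4\kappa)(x-\beta z)\,\ell_y(z)\,\varphi_\rho(z)\,dz.$$

Use (15), the bound $|\beta-\beta_0|\le\rho^2$, and the identity
$$\varphi_\tau(x-\beta_0z)\varphi_\rho(z)=\varphi_\rho(x)\varphi_\tau(z-\beta_0x).$$
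For all real $x$ and $|z|\le r$, they give

$$0\le(\chi^4\kappa)(x-\beta z)\,\ell_y(z)\,\varphi_\rho(z)\le e^{CS}\varphi_\rho(x)\varphi_\tau(z-\beta_0x).\tag{17}$$

Let $|x|\le r_3$, so that $\varphi_\rho(x)\ge e^{-r_3^2/(2\rho^2)}$. We pass from (13) to $J(x)$ in two steps. Insertion of $\chi^4$ is controlled by (16), as $r_3<r_2$. Removal of the range $|z|>r_3$ is controlled by (17), as $|z-\beta_0x|\ge(1-\beta_+)r_3$ there. Hence

$$|J(x)/\varphi_\rho(x)-1|\le e^{CS-2c_*/\rho^2},\qquad|x|\le r_3,$$

for some $c_*>0$ that does not depend on $\epsilon$. After decreasing $c_*$, (17) gives the same bound for $\int_{|x|>r_3}(J+\varphi_\rho)$. Step 3, the argument for (17), and $f^*(y)\ge e^{-CS}$ also give

$$|\partial_\beta^2\Pi_y^\beta|\le\rho^{-C}e^{CS}\mu^*\quad\text{on }[-r_3,r_3].$$

Choose $\epsilon$ to meet the earlier requirements and to ensure $e^{CS}\le\delta^{-1/10}$ in these bounds. Normalizing $J$ gives the first inequality in (a). Taylor's formula within $B$, with increment $\pm\delta^{1/2}$, then gives

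$$|\partial_\beta\Pi_y^\beta|/\mu^*\le2\delta^{1/2}+\rho^{-C}\delta^{2/5}\le\delta^{1/3}.\qquad∎$$

### 6.6 Proof of Theorem 3

In this section and the next we prove the lower bounds for $\mathcal P(\rho/2)$. Replacing $\rho$ by $2\rho$ changes only the constants.

Take $\beta_0$ to be the given link, and start (12) with $U_0\sim\mu^*$. An irregular return has negligible probability. By Lemma 4(a), the law of $(Y_0,U_1)$ is at negligible total variation distance from $f^*\otimes\mu^*$. The Markov property and induction give

$$\mathrm{TV}\big\{\mathrm{Law}(Y_0,\dots,Y_{n-1},U_n),\;(f^*)^{\otimes n}\otimes\mu^*\big\}\le ne^{-c/\rho^2}.\tag{18}$$

Apply (18) and Lemma 1 at time $\lceil\rho^{-2}\rceil$. They show that the invariant law of $U_t$ is at negligible $W_1$ distance from $\mu^*$. This has two consequences, valid for every $\beta\in B\cap[\beta_-,\beta_+]$.

(i) The stationary variance of $V_t$ differs negligibly from $\rho^2$, and so exceeds $\rho^2/4$.

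(ii) Replacing the initial law $\mu^*$ by the invariant law changes the law of the entire return sequence negligibly in total variation.

By (18) and (ii), a test $\phi$ has power at most $E^*\phi+ne^{-c/\rho^2}$ under the stationary randomized model. By Lemma 2 and (i), this power is a limit of averages of $E_{\beta,g}\phi$ over curves with $(\beta,g)\in\mathcal P(\rho/2)$. This proves the first assertion.

For the second, take $n=\lfloor e^{c/(2\rho^2)}\rfloor$ with the same $c$. If all these curves had $\Delta\ge2n^{-1/8}$, the proof of Theorem 2(a) would give a test with both error probabilities at most $Cn^{-1/8}$. For small $\rho$ this contradicts the first assertion. ∎

### 6.7 Proof of Theorem 4

The upper bound follows from Theorem 2(b), and is trivial for $n<8$. For the lower bound, let $\beta_0$ be the midpoint of $[\beta_-,\beta_+]$, and let $(1-\beta_0)v_0=(a+b)/2$. Write $P_n^\beta$ for the law of $n$ returns from (12) with $U_0\sim\mu^*$. We first prove that

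$$\mathrm{TV}(P_n^\beta,P_n^{\beta_0})\le|\beta-\beta_0|\,n^{1/2}e^{-c/\rho^2},\qquad\beta\in B.\tag{19}$$

We do so by revealing the variance during rare excursions, using the splitting idea of Nummelin (1978).

*Step 1: a minorization.* Choose $m=\lceil C\log(1/\rho)\rceil$ so that $\beta_+^m\le\rho^2$. Let $Q_z^\beta(\mathbf y,x)$ be the density of $(Y_0,\dots,Y_{m-1},U_m)$ given $U_0=z\in\mathcal V-v_0$. Let $\iota(\mathbf y)$ be the indicator of $[-1,1]^m$. We claim that

$$Q_z^\beta(\mathbf y,x)\ge2\lambda\,\iota(\mathbf y)\mu^*(x),\qquad\lambda=\rho^{C},\tag{20}$$

for a large constant $C$.

Let $\iota(\mathbf y)=1$ and $|x|\le r_3$. Let $\eta'_0,\dots,\eta'_{m-1}$ be independent $N(0,\tau^2)$ variables, and put $X=\beta^mz+\sum_j\beta^{m-1-j}\eta'_j$. By Lemma 4(c) and $\ell_{y_j}\ge c$, the left side of (20) is at least $c^m$ times the density of $X$ at $x$, multiplied by
$$P(\max_j|\eta_j'|\le r_2\mid X=x).$$

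The variable $X$ has mean $O(\rho^2)$ and variance $\rho^2\{1+O(\rho^2)\}$, so its density at $x$ is at least $c\varphi_\rho(x)$. Given $X=x$, each $\eta'_j$ is normal with variance at most $\tau^2$ and mean of modulus at most $|x-\beta^mz|\le r_2/2$. The conditional probability is thus at least $1/2$. Since $c^m\ge\rho^C$, this proves (20).

*Step 2: a more informative experiment.* Define a Markov chain on $\{*\}\cup(\mathcal V-v_0)$ that emits returns at each transition.

From $*$, it emits one return $y\sim f^*$. Put $\alpha(y)=1-2\delta^{1/3}$ for regular $y$, and $\alpha(y)=0$ otherwise. The chain stays at $*$ with probability $\alpha(y)$. It moves to $x$ with subdensity $\Pi_y^\beta(x)-\alpha(y)\mu^*(x)$.

From a real state $z$, it emits $m$ returns $\mathbf y$. The joint subdensity is $\lambda\iota(\mathbf y)$ for a move to $*$, and $Q_z^\beta(\mathbf y,x)-\lambda\iota(\mathbf y)\mu^*(x)$ for a move to $x$.

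These subdensities are nonnegative by Lemma 4(a) and (20). Interpret $*$ as a fresh draw from $\mu^*$. Then one transition, followed by running (12) from the new state, gives the same law of returns as running (12) from the old state. By induction, the first $n$ returns emitted from $*$ have law $P_n^\beta$. They are a function of the first $n$ transitions, including their emissions.

*Step 3: its Fisher information.* Marginalization does not increase Fisher information. By Lemma 4(b), the families $Q_z^\beta$ and $\Pi_y^\beta$ therefore have moderate information about $\beta$. From a real state, the subtracted term is free of $\beta$ and the remainder is at least $Q_z^\beta/2$. Such a transition has moderate information.

Consider a transition from $*$. Irregular returns have negligible probability, so their contribution is negligible. For regular $y$, the residual subdensity is at least $\delta^{1/3}\mu^*$ on $[-r_3,r_3]$. By Lemma 4(a), that interval contributes at most $\delta^{1/3}$.

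Outside the interval, the residual is $\Pi_y^\beta$, which has mass at most $\delta$ there. Its score is a conditional expectation of the score in Lemma 4(b). By the Jensen and Cauchy–Schwarz inequalities, this part contributes at most $\rho^{-C}\delta^{1/2}$. A transition from $*$ thus has negligible information.

The chain leaves $*$ with a negligible probability $\gamma$, and returns from any real state with probability at least $\lambda$. Starting from $*$, it is therefore away from $*$ at any given step with probability at most $\gamma/\lambda$, which is again negligible.

The transition densities are continuously differentiable in $\beta$. Their derivatives are bounded, with bounded support in $x$ and Gaussian tails in the returns, so the transition scores are martingale differences. Their variances add, and the information in $n$ transitions satisfies $I_n(\beta)\le ne^{-c/\rho^2}$ on $B$. By the Cauchy–Schwarz inequality, the derivative of their joint density has $L^1$ norm at most $I_n(\beta)^{1/2}$. Integration in $\beta$ proves (19).

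*Step 4: two-point bounds.* Suppose that two stationary randomized models, with links $\beta$ and $\beta'$, both have $\mathrm{Var}(V_t)>\rho^2/4$. Suppose also that their laws for $n$ returns are within total variation $1/2$. By the triangle inequality, the absolute-error risks of any estimate under the two models sum to at least $|\beta-\beta'|/2$. We may restrict attention to estimates in $[0,1]$, so Lemma 2 gives

$$R_n(\rho/2)\ge|\beta-\beta'|/4.$$

Let $c_3>0$ be small. If $n\le e^{c_3/\rho^2}$, carry out the construction for two values of $\beta_0$ at a small fixed distance, using the same $v_0$. The density $f^*$ is then the same for both. By (18) and facts (i) and (ii) of Section 6.6, the two models qualify, and $R_n(\rho/2)\ge c$.

If $n>e^{c_3/\rho^2}$, compare $\beta_0$ with
$$\beta=\beta_0+n^{-1/2}e^{c_4/\rho^2}.$$
For $c_4\le c_3/4$ and small $\rho$, this value lies in $B$. If $c_4$ is also smaller than the constant in (19), then (19), (i) and (ii) show that the two models qualify. Hence $R_n(\rho/2)\ge n^{-1/2}e^{c_4/\rho^2}/4$. The two cases together prove the theorem. ∎
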